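# Distance from Initialization Explains Benign Overfitting in Overparameterized ReLU Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds based on the distance from initialization are meant to explain benign overfitting. However, they lose constant or logarithmic factors, so they cannot show that a network fitting noisy labels approaches the Bayes risk. We prove this conclusion for wide ReLU networks of any fixed depth, over a polynomial range of initialization scales. We show that the interpolating network closest to its Gaussian initialization equals, up to a vanishing error, the regression function plus the random-feature interpolant of the noise. This holds for arbitrary bounded noise and any input distribution with separated samples. For sub-Gaussian inputs in dimension $d$ and sample size $d^\ell\ll n\ll d^{\ell+1}$, the network is Bayes consistent for every target of moderate network norm. For example, it learns noisy sparse parities from a nearly linear number of examples, which kernel regression cannot do. We also prove an initialization-dependent generalization bound whose value at this network is asymptotically the Bayes risk. For shallow networks, this bound is a Lyapunov function of gradient flow.

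## 1 Introduction

A neural network can fit every label of a noisy training set and still predict well [2]. One proposed explanation is that the trained weights remain close to their initial values [3]. This idea has produced a series of initialization-dependent generalization bounds [4–7]. Recently, Lei and Xie [1] obtained such a bound for shallow networks in terms of a path-norm, and found it non-vacuous in experiments.

These bounds do not establish the phenomenon that motivates them. An interpolating network has zero training error, while its test error is at least the Bayes risk. A bound on the gap therefore certifies benign overfitting only if it is tight up to a factor $1+o(1)$.

Direct high-dimensional analyses have other restrictions. Those in the kernel regime allow $n\gg d$, but learn only the low-degree part of the target [9–11]. The main results with trained features require $n=O(d)$ and essentially linear or constant targets [14–16]. This leaves the following questions.

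*Does the interpolating network closest to its initialization attain the Bayes risk? Can it learn features while doing so, at any depth and without Gaussian inputs? Can a bound based on the distance from initialization certify this?*

We answer all three questions positively. Our contributions are as follows.

1. We determine the closest interpolant up to a vanishing error (Theorem 1). It is the regression function plus an explicit noise term. The only condition on the unit-norm inputs is that no two are almost parallel.
2. We show that the noise term vanishes for sub-Gaussian inputs when $d^\ell\ll n\ll d^{\ell+1}$. For any distribution with nearly orthogonal samples, it vanishes at almost every sample size on a logarithmic scale (Theorem 2). To our knowledge, this gives the first benign overfitting theorem for deep nonlinear networks that learn general norm-bounded targets.
3. We prove a uniform generalization bound with leading constant one, which is asymptotically exact at the closest interpolant (Theorem 4).
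4. For shallow networks, we show that gradient flow converges to an interpolant without increasing this bound (Theorem 5). Memorizing the noise therefore does not undo what was learned earlier.

Section 2 reviews related work and Section 3 describes the setting. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Related Work

**Complexity approach.** Bartlett, Foster and Telgarsky [4] bounded covering numbers of deep networks by the $(2,1)$-distance from reference matrices. For shallow networks, this distance was replaced by the Frobenius distance [5–7] and then by a path-norm [1]. We use the covering bound of [4]. From [1] we take the peeling argument, and the split of a network into a linear function of its initial features and a correction.

**Linear and kernel interpolation.** Benign overfitting was characterized for linear regression in [8], and has recently been studied for general norms [13]. The windows $d^\ell\ll n\ll d^{\ell+1}$ come from work on kernels and linearized networks [9–11]. The view of an interpolant as a simple part plus a spiky part is developed in [12].

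**Network interpolation.** Benign overfitting is known for shallow networks on mixture data with $n=O(d)$ [14, 15], and for a constant target when $d$ is at least of order $n^2$ [16]. Deep networks have been treated in the linear [17] and lazy [18] cases. In fixed dimension, a specially localized initialization is used in [19]. Montanari and Urbani [20] derived, by dynamical mean-field theory, a separation between the time scales of learning and overfitting.

**Sharp uniform convergence.** Removing the noise from a predictor before applying uniform convergence was proposed in [21]. Orthogonal decompositions of low-norm linear interpolants appear in [22]. Bounds with leading constant one were proved for Gaussian linear regression in [23], and Theorem 4 has the same form. The potential function in Theorem 5 is due to Oymak and Soltanolkotabi [25], who used it for optimization.

## 3 Problem Setup

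Let $S=\{(x_i,y_i)\}_{i=1}^n$ be drawn independently from a distribution with $x\in\mathbb R^d$, $\|x\|=1$ and $|y|\le1$. Write $f^*(x)=\mathbb E[y\mid x]$ and $\xi_i=y_i-f^*(x_i)$. The Bayes risk is $F^*=\mathbb E\xi_1^2$. The law of the noise may depend on $x$, so binary classification is included.

Let $\gamma(t)=\max\{t,0\}$. A network with $L$ hidden layers of width $m$ has parameters $\theta=(W,v)$, where $W=(W_1,\dots,W_L)$, and computes
$$h_0^W(x)=x,\qquad h_l^W(x)=\gamma\big(W_lh_{l-1}^W(x)\big),\qquad \Psi_\theta(x)=v^\top h_L^W(x).$$
Test predictions are clipped to $[-1,1]$. The empirical and population risks are
$$F_S(\theta)=\frac1n\sum_{i=1}^n\big(y_i-\Psi_\theta(x_i)\big)^2,\qquad F(\theta)=\mathbb E\big(y-\operatorname{clip}\Psi_\theta(x)\big)^2 .$$
We call $\theta$ an *interpolant* if $F_S(\theta)=0$.

The initial matrices $W_l^0$ have independent $N(0,2\beta^2/m)$ entries, and $v^0$ is any vector with $\|v^0\|\le2$. For $L=1$, Kaiming initialization corresponds to $\beta^2=m/d$. We set
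$$\Lambda=\beta^{2L},\qquad T=\sqrt{n/\Lambda}.$$
The initial features have squared norm about $\Lambda$, and $T$ is the order of the distance needed to fit the noise with them.

**Definition 1 (Closest interpolant).** Let $\|\cdot\|_{2,1}$ be the sum of the Euclidean norms of the rows. Define
$$\rho(W)^2=\|W_L-W_L^0\|_F^2+\sum_{l<L}\|W_l-W_l^0\|_{2,1}^2,\qquad D(\theta)^2=\|v-v^0\|^2+\rho(W)^2 .$$
An interpolant is *$\eta$-closest* if $D(\theta)^2$ is at most $1+\eta$ times its minimum over interpolants. It is *closest* if $\eta=0$. The *size* of a network is the same distance measured from zero.

For $L=1$, $D$ is the Euclidean distance from initialization, and the smallest squared size of a network under rescaling is twice its standard path-norm.

Write $h_l^0=h_l^{W^0}$ and $\phi=h_L^0$, and let $\Phi\in\mathbb R^{n\times m}$ have rows $\phi(x_i)^\top$. Every network splits as
$$\Psi_\theta=v^\top\phi+g_\theta,\qquad g_\theta=v^\top(h_L^W-\phi).$$
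The *noise interpolant* is $f_\xi=v_\xi^\top\phi$, where $v_\xi=\Phi^+\xi$ and $\Phi^+$ is the pseudo-inverse.

For standard Gaussians $Z,Z'$ with correlation $q$, let
$$\mathsf K(q)=2\,\mathbb E\gamma(Z)\gamma(Z')=\tfrac1\pi\big(\sqrt{1-q^2}+q(\pi-\arccos q)\big).$$
This function is increasing and $1$-Lipschitz. Its Taylor coefficients are nonnegative, sum to one, and have order $p^{-5/2}$ at even degrees $p$. Hence its $L$-fold composition is $\mathsf K_L(q)=\sum_p\alpha_pq^p$, where the $\alpha_p\ge0$ sum to one and infinitely many are positive. For a fixed integer $\ell\ge1$ we put $\tau=\sum_{p>\ell}\alpha_p>0$.

Some results use the following assumption. It requires neither independent coordinates nor any symmetry.

**Assumption 1.** There is a constant $K_0$ such that $\|u^\top x\|_{\psi_2}\le K_0/\sqrt d$ for all unit vectors $u$.

Throughout, $m\ge d$ and $m\ge n\log^4m$. Constants $c,C$ may depend on $L$ and, where they appear, on $\ell$, $K_0$ and the exponent $s$ of Theorem 2. We write $A\lesssim B$ or $A=\widetilde O(B)$ if $A\le CB\log^Cm$. In asymptotic statements $d\to\infty$, and $A\ll B$ means that $(A/B)\log^Cm\to0$ for every $C$. The spectral norm is $\|\cdot\|_\sigma$, and $G^{\circ p}$ is the entrywise power of $G$. We identify a function with its vector of values on the sample when convenient.

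## 4 Main Results

### 4.1 Benign Overfitting of the Closest Interpolant

Fix any network $\bar f$ with $L$ hidden layers of width $k\le m/2$ and size at most $b$, where $b\ge1$. The learner does not know $\bar f$. Define
$$\mathcal E=\mathbb E(\bar f-f^*)^2+\beta^{2L}b^2\Big(\frac1n+\frac km\Big)+\frac{n}{\beta^{2L+2}} .\tag{4.1}$$
Let $p_n$ be the probability that $|x_i^\top x_j|>0.99$ for some $i\ne j$.

**Theorem 1 (Decomposition).** *Let $\delta\in(0,1)$ and $\eta\in[0,1]$. With probability at least $1-\delta-p_n-C/m$, a closest interpolant exists, and every $\eta$-closest interpolant $\hat\theta$ satisfies*
$$\mathbb E_x\min\Big\{1,\big(\Psi_{\hat\theta}(x)-f^*(x)-f_\xi(x)\big)^2\Big\}\lesssim\frac{\mathcal E}{\delta}+\eta .$$

Thus, when $\mathcal E\ll1$ and $p_n\to0$, the closest interpolant converges to $f^*$ in probability if and only if $f_\xi$ converges to zero in probability. It keeps the variance of kernel interpolation but not its bias.

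We next bound $V=\mathbb E\min\{1,f_\xi(x)^2\}$, where the expectation is over the sample, the initialization and the test input.

**Theorem 2 (Noise term).**

*(a) Under Assumption 1,*
$$V\lesssim\nu:=\frac{d^\ell}{n}+\frac{n}{d^{\ell+1}}+\frac nm .$$

*(b) For an arbitrary input distribution, suppose that $N$ independent inputs satisfy $\max_{i\ne j}|x_i^\top x_j|\le N^{-s}\le0.99$ with probability at least $1-\delta_0$. Then there are numbers $U_n\ge0$, independent of $m$, $\beta$ and the labels, such that*
$$V\le CU_n+\widetilde O(n/m)+\delta_0\quad\text{for all }n<N,\qquad\text{and}\qquad\sum_{n<N}\frac{U_n}{n}\le C .$$

In part (b), the sample sizes with $U_n>\epsilon$ have total weight $\sum 1/n\le C/\epsilon$, out of about $\log N$.

**Corollary 3 (Benign overfitting).** *Under Assumption 1, with probability at least $1-2\delta-C/d$, every closest interpolant satisfies*
$$F(\hat\theta)-F^*\lesssim(\mathcal E+\nu)/\delta .$$
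*If $m\ge nk$ and $\beta^{2L+1}=n/b$, then $\mathcal E\le\mathbb E(\bar f-f^*)^2+3\,(b^{2L+2}/n)^{1/(2L+1)}$.*

For labels in $\{\pm1\}$, the excess classification error of $\operatorname{sign}\Psi_{\hat\theta}$ is at most $(F(\hat\theta)-F^*)^{1/2}$.

**Remark 1 (Feature learning).** The condition $n\gg b^{2L+2}$ is the usual sample size requirement for networks whose layer norms have product of order $b^{L+1}$. Here it suffices although every noisy label is fitted exactly.

For an example, let $x=(z,1)/\sqrt d$ with $z$ uniform on $\{\pm1\}^{d-1}$. Let $y$ be the parity of $r$ unknown bits, flipped with a fixed probability, where $r$ is constant. Then $f^*$ is a piecewise linear function of the sum of these bits, so it is a network with $k=O(1)$ and $b^{L+1}=O(\sqrt d)$. Corollary 3 gives Bayes consistency for $d\ll n\ll d^2$ and $m\gg n$, at every depth.

In contrast, a kernel regression estimate lies in an $n$-dimensional space chosen without the labels. By Bessel's inequality, that space captures on average at most a fraction $n/\binom{d-1}{r}$ of the squared norm of a parity.

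**Remark 2 (Kaiming initialization).** Take $L=1$, $\beta^2=m/d$, and a target network with $k=O(1)$ and $b^2=O(\sqrt d)$. For $d^\ell\ll n\ll d^{\ell+1}$, overfitting is benign whenever
$$\max\{n,\,d\sqrt n\}\ll m\ll n\sqrt d .$$
The upper end is where the hidden layer stops contributing. Indeed, the proof of Theorem 1 shows $D(\hat\theta)\lesssim T$ when $T\ge1$. Assumption 1 then gives $\|g_{\hat\theta}\|_{L_2}\lesssim T^2/\sqrt d=n\sqrt d/m$.

**Remark 3 (Idea).** The distance $D(\hat\theta)$ is of order $T$, which is too large for uniform convergence. However, every interpolant satisfies
$$\langle v-v_\xi,v_\xi\rangle=a^\top(f^*-g_\theta),\qquad a=(\Phi\Phi^\top)^{-1}\xi .$$
The vector $a$ is sub-Gaussian given the inputs. A complexity bound for $g_\theta$ therefore makes this inner product almost constant across interpolants. Minimizing the distance to $(W^0,v^0)$ is then almost the same as minimizing the distance to $(W^0,v_\xi)$. Planting $\bar f$ in $k$ neurons per layer shows that the second distance is much smaller than $T$, and uniform convergence applies around this new center.

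### 4.2 An Exact Generalization Bound and Gradient Flow

**Theorem 4 (Generalization bound).**

*(a) Let $n\le N\le m$, $J\ge1$ and $1\le\beta\le m$. Suppose that, with probability at least $1-\delta$, the matrix $(\phi(x_i)^\top\phi(x_j))_{i,j\le N}$ of $N$ independent inputs has at most $J$ eigenvalues above $\lambda$. Then, with probability at least $1-\delta-C/m$, all $\theta$ with $\|v\|\le m$ and $\rho(W)\le\beta$ satisfy*
$$F(\theta)\le\Big(\sqrt{F_S(\theta)}+\|v\|\sqrt{\tfrac\lambda n}\Big)^2+C\sqrt{\tfrac nN}+\widetilde O\Big(\frac{\sqrt J+\beta^{L-1}(1+\|v\|)(1+\rho(W))}{\sqrt n}\Big).$$

*(b) Suppose Assumption 1 holds, $\nu\ll1$ and $1\le T\ll\beta$. For every fixed $C_0$, with probability tending to one, all $\theta$ with $D(\theta)\le C_0T$ satisfy*
$$F(\theta)\le\Big(\sqrt{F_S(\theta)}+\sqrt\tau\,\|v\|/T\Big)^2+o(1).\tag{4.2}$$
*If also $\mathcal E\ll1$, then every closest interpolant has $\tau D(\hat\theta)^2/T^2=F^*+o(1)$, and the right-hand side of (4.2) at $\hat\theta$ equals $F^*+o(1)$.*

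A *gradient flow* is a locally absolutely continuous curve with $\dot\theta_t\in-\partial F_S(\theta_t)$, where $\partial$ is the Clarke subdifferential. Both layers are trained.

**Theorem 5 (Gradient flow).** *Let $L=1$. Suppose Assumption 1 holds, $\nu\ll1$ and $\sqrt n\,(n/d)^{1/3}\ll\beta^2\ll n$. With probability tending to one, the following holds simultaneously for all starting points with $D\le T$ and $F_S\le4$. Every gradient flow converges to an interpolant $\theta_\infty$, and*
$$F(\theta_t)\le\Big(\sqrt{F_S(\theta_{t_0})}+\sqrt\tau\,\|v_{t_0}\|/T\Big)^2+o(1)\qquad\text{for all }0\le t_0\le t\le\infty .$$

Suppose the flow starts at distance $o(T)$ from initialization. It moves at most $2\sqrt{t_0}$ by time $t_0$, so
$$F(\theta_\infty)\le F_S(\theta_{t_0})+o(1)\qquad\text{whenever }t_0=o(T^2).$$
The final test error is at most the training error reached at any such early time. The starting point may depend on the data, so it can be the output of a separate feature-learning phase. The admissible range of $\beta^2$ extends below the threshold $n/\sqrt d$ of Remark 2 by a factor $(n/d)^{1/6}$.

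### 4.3 Comparison with Existing Results

| Reference | Model | Sample size | Targets learned |
|---|---|---|---|
| [9–11] | kernel or linearized network | polynomial in $d$ | low degree or bounded kernel norm |
| [14, 15] | shallow network | $n=O(d)$ | linear |
| [16] | shallow network | $n=O(\sqrt d)$ | constant |
| Corollary 3 | network of any fixed depth | $d^\ell\ll n\ll d^{\ell+1}$ | networks with $b^{2L+2}\ll n$ |

The first term of the bound in [1] is a constant multiple of $\|v\|\|\Phi\|_F/n\approx\|v\|/T$. At the closest interpolant this quantity is $\sqrt{F^*/\tau}+o(1)$, which exceeds $F^*$ for noisy labels even before the constant is applied. Theorem 4 removes this loss, and shows that the contribution of the hidden weights is of lower order.

## 5 Proofs

### 5.1 Necessary Lemmas

We may assume that $m$ exceeds a large constant. The first two lemmas are special cases of published results.

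**Lemma 6 ([4, Theorem 3.3]).** *Fix $n$ unit inputs. Consider ReLU networks with at most $L$ layers and all dimensions at most $m$. Suppose each matrix has spectral norm at most $6$ and lies within $(2,1)$-distance $R$ of a fixed matrix. Then their vector outputs have an $\epsilon$-cover of log-cardinality at most $CR^2\epsilon^{-2}\log m$ in the metric $(\frac1n\sum_i\|z_i-z_i'\|^2)^{1/2}$.*

**Lemma 7 ([24, Theorem 1]).** *Suppose a function class has Rademacher complexity at most $\mathfrak R$ on every sample of size $n$. Suppose the loss takes values in $[0,1]$ and has a $2$-Lipschitz derivative in the prediction. With probability at least $1-\delta$, every function with zero empirical loss has expected loss at most $C(\mathfrak R^2\log^3(2n)+n^{-1}\log(1/\delta))$.*

The next lemma collects properties of the initialization. The arguments for (b) and (c) are standard; see [27] and [26].

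**Lemma 8.** *Each of the following holds with probability at least $1-C/m$.*

*(a) We have $\|W_l^0\|_\sigma\le5\beta$ for all $l$. Consequently, for unit $x$ and $\rho(W)\le\beta$,*
$$\|h_l^W(x)\|\le C\beta^l,\qquad\|h_l^W(x)-h_l^0(x)\|\le C\beta^{l-1}\rho(W).$$

*(b) For all $x,x'$ in a fixed set of at most $m$ unit vectors and all $l\le L$,*
$$\big|\beta^{-2l}h_l^0(x)^\top h_l^0(x')-\mathsf K_l(x^\top x')\big|\le C\sqrt{\log m/m}.$$

*(c) Fix at most $n+1$ vectors $z_i$ with norms in $[1/2,2]$, whose pairwise cosines have absolute value at most a constant below one. Let $g_1,\dots,g_{m'}$ be independent standard Gaussian vectors, with $m/2\le m'\le m$. Then $Y=(\gamma(g_j^\top z_i))_{i,j}$ satisfies $YY^\top\succeq c\,m(\log m)^{-3/2}I$.*

*Proof.* Part (a) follows from the Gaussian matrix norm bound and induction over the layers.

For (b), condition on the first $l-1$ layers, and let $z,z'$ be their outputs divided by $\beta^{l-1}$. The normalized inner product at layer $l$ averages $m$ independent sub-exponential variables with mean $\|z\|\|z'\|\mathsf K(\cos(z,z'))$. Bernstein's inequality, the Lipschitz property of $\mathsf K$ and induction give the claim.

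For (c), homogeneity lets us take the $z_i$ to be unit vectors, with Gram matrix $G$. Gershgorin's theorem gives $G^{\circ p}\succeq I/2$ for $p\ge C\log m$, and all other powers are positive semidefinite. Summing the Taylor series of $\mathsf K$ shows that a column of $Y$ has second moment at least $c(\log m)^{-3/2}I$.

Set to zero each column whose squared norm exceeds $Cn\log m$. This can only decrease $YY^\top$, and it changes the second moment by at most $1/m$. The matrix Chernoff inequality [29] now gives the claim, with failure probability at most $(n+1)\exp(-cm/(n\log^{5/2}m))\le C/m$. ∎

Let $\mathcal G_R=\{g_\theta:\|v\|\le1,\ \rho(W)\le R\}$.

**Lemma 9.** *Suppose Lemma 8(a) holds and $0<R\le\beta$. Fix unit vectors $x_1,\dots,x_n$. Let $a$ be a centered random vector with $\|u^\top a\|_{\psi_2}\le\|u\|$ for all $u$. Then*
$$\sup_{g\in\mathcal G_R}\Big|\sum_ia_ig(x_i)\Big|\lesssim\beta^{L-1}R\sqrt n,$$
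*both in expectation and with probability at least $1-m^{-2}$.*

*Proof.* By homogeneity, take $\beta=1$. First fix the lower $L-1$ layers, and let $z_i$ be their outputs. Then
$$g_\theta(x_i)=v^\top\big[\gamma(W_Lz_i)-\gamma(W_L^0z_i)\big]+v^\top\big[\gamma(W_L^0z_i)-\phi(x_i)\big].$$
The second term is linear in $v$, with features of norm at most $CR$. Its Gaussian width is at most $CR\sqrt n$.

For the first term we peel as in [1]. Let $w_j^0$ be the rows of $W_L^0$, and let $\zeta_i$ be independent standard Gaussians. For dyadic $r\in[R/(2m),R]$, put
$$Z_{j,r}=\frac1r\sup_{\|u\|\le r}\Big|\sum_i\zeta_i\big[\gamma((w_j^0+u)^\top z_i)-\gamma(w_j^{0\top}z_i)\big]\Big| .$$
The Sudakov–Fernique inequality gives $\mathbb EZ_{j,r}\le2\mathbb E\|\sum_i\zeta_iz_i\|\le C\sqrt n$. Each $Z_{j,r}$ is $C\sqrt n$-Lipschitz in $\zeta$, so $\mathbb E\max_{j,r}Z_{j,r}\le C\sqrt{n\log m}$.

Round the displacement of row $j$ up to one of these radii, $r_j$. By Cauchy–Schwarz, $\sum_j|v_j|r_j\le3R$. Hence the class with fixed lower layers has Gaussian width at most $CR\sqrt{n\log m}$. By Sudakov's minoration, its log-covering number in empirical $L_2$ is at most $CR^2\epsilon^{-2}\log m$.

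Lemma 6 gives the same bound for the possible outputs $(z_i)$, and $g_\theta(x_i)$ is $6$-Lipschitz in $z_i$. Combining the covers gives this bound for all of $\mathcal G_R$.

Finally, apply Dudley's chaining bound between the scales $R/\sqrt n$ and $CR$. The entropy integral contributes $\widetilde O(R\sqrt n)$, and the remainder is at most $R\|a\|\lesssim R\sqrt n$. ∎

### 5.2 Proof of Theorem 1

We work on the event that $|x_i^\top x_j|\le0.99$ for all $i\ne j$. By Lemma 8(b), the vectors $\beta^{1-L}h_{L-1}^0(x_i)$ satisfy the hypothesis of Lemma 8(c). They are independent of $W_L^0$, so $\Phi$ has full row rank and
$$\|\Phi^+\|_\sigma^2\lesssim1/\Lambda .\tag{5.1}$$
In particular $(W^0,\Phi^+y)$ interpolates, and a closest interpolant exists by compactness.

We may assume $\mathcal E/\delta\le\log^{-C_1}m$ for a large constant $C_1$, since otherwise the bound is trivial. By (4.1),
$$1\le b\le T\sqrt{\mathcal E},\qquad T\le\beta\sqrt{\mathcal E}.\tag{5.2}$$
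Comparison with $(W^0,\Phi^+y)$ gives $D(\hat\theta)\lesssim T$. Hence $\|\hat v\|\lesssim T$ and $\rho(\hat W)\le\beta$. Define the recentered distance by
$$R(\theta)^2=\|v-v_\xi\|^2+\rho(W)^2 .$$

**Step 1: an interpolant with small recentered distance.** Pad the parameters $(\bar W,\bar v)$ of $\bar f$ with zeros, so that they occupy the first $k$ neurons of each layer. Put $W'=W^0+\bar W$ and $f'=\bar v^\top h_L^{W'}$.

Let $P_k$ project onto the first $k$ coordinates. For a sample input $x$, let $e_l=\|P_kh_l^{W'}(x)-h_l^{\bar W}(x)\|$ and $e_0=0$. Then
$$e_l\le b\,e_{l-1}+\|P_kW_l^0h_{l-1}^{W'}(x)\| .$$
Since $W_l^0$ is independent of $h_{l-1}^{W'}(x)$, the last term is $\widetilde O(\beta^l\sqrt{k/m})$ for all sample inputs, with probability at least $1-C/m$. As $b\le\beta$, we obtain
$$|f'(x_i)-\bar f(x_i)|\lesssim b\beta^L\sqrt{k/m}\le\sqrt{\mathcal E}.\tag{5.3}$$
In the same way, $\|P_k\phi(x_i)\|^2\lesssim\Lambda k/m$.

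Let $\Phi'$ have rows $((I-P_k)h_L^{W'}(x_i))^\top$. Its nonzero columns use rows of $W_L^0$ that were not changed. By Lemma 8(a), the normalized inputs to the last hidden layer have moved by at most $Cb/\beta\le C\mathcal E$. So Lemma 8(c) applies again, and $\Phi'$ also has full row rank and satisfies (5.1). Moreover,
$$\|\Phi'-\Phi\|_F^2\lesssim n\Lambda\,(b^2/\beta^2+k/m)\lesssim n\Lambda\mathcal E .$$
Matrices $A,B$ of full row rank satisfy
$$B^+-A^+=B^+(A-B)A^+-(I-B^+B)(A-B)^\top(AA^\top)^{-1}.$$
It follows that
$$\|\Phi'^+-\Phi^+\|_F^2\lesssim T^2\mathcal E .\tag{5.4}$$

Set $v'=\bar v+\Phi'^+(y-f')$. The second summand vanishes on the first $k$ coordinates, so $\theta'=(W',v')$ interpolates. We have
$$v'-v_\xi=\bar v+\Phi'^+(f^*-f')+(\Phi'^+-\Phi^+)\xi .$$
Given the inputs and $W^0$, the $\xi_i$ are independent, centered and bounded by $2$. Apply Markov's inequality to the squared norm of the last term and to $\sum_i(\bar f-f^*)(x_i)^2$. By (5.1)–(5.4), outside an event of probability $\delta$,
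$$R(\theta')^2\lesssim T^2\mathcal E/\delta .\tag{5.5}$$
In particular $\|v'\|\lesssim T$.

**Step 2: comparing the two distances.** Let $a=(\Phi\Phi^\top)^{-1}\xi$, so that $v_\xi=\Phi^\top a$. Given the inputs and $W^0$, Hoeffding's lemma and (5.1) yield $\|u^\top a\|_{\psi_2}\lesssim\|u\|/\Lambda$.

Apply Lemma 9 at dyadic radii between $1$ and $\beta$. There are $O(\log m)$ of them, since $\beta\le\sqrt n$. With probability at least $1-C/m$, all $\theta$ with $\rho(W)\le\beta$ satisfy
$$|a^\top g_\theta|\lesssim\frac{\sqrt n}{\beta^{L+1}}\,\|v\|\,(1+\rho(W))\le\sqrt{\mathcal E}\,\|v\|\,(1+\rho(W)).\tag{5.6}$$

An interpolant has $\Phi v=y-g_\theta$, so $\langle v-v_\xi,v_\xi\rangle=a^\top(f^*-g_\theta)$. Expanding $\|v-v^0\|^2$ around $v_\xi$ gives
$$D(\theta)^2=R(\theta)^2+Q-2a^\top g_\theta-2\langle v-v_\xi,v^0\rangle ,$$
where $Q=\|v_\xi-v^0\|^2+2a^\top f^*$ does not depend on $\theta$.

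For $\theta\in\{\hat\theta,\theta'\}$, (5.2) and (5.6) bound the last two terms by $\widetilde O(T\sqrt{\mathcal E})(1+R(\theta))$ in absolute value. Since $D(\hat\theta)^2\le D(\theta')^2+\widetilde O(\eta T^2)$, we get
$$R(\hat\theta)^2\le R(\theta')^2+\widetilde O(\eta T^2)+\widetilde O(T\sqrt{\mathcal E})\big(1+R(\theta')+R(\hat\theta)\big).$$
Together with (5.2) and (5.5), this shows
$$R(\hat\theta)\le r\quad\text{for a deterministic }r\le\beta\text{ with }r^2\lesssim T^2(\mathcal E/\delta+\eta).\tag{5.7}$$

**Step 3: uniform convergence.** The function
$$\Psi_{\hat\theta}-f_\xi=(\hat v-v_\xi)^\top\phi+g_{\hat\theta}$$
agrees with $f^*$ on the sample. It belongs to the class $\{u^\top\phi:\|u\|\le r\}+\widetilde O(T)\,\mathcal G_r$, which does not depend on $S$.

By Lemmas 8(a) and 9, the Rademacher complexity of this class on any sample is
$$\widetilde O\big((r\beta^L+Tr\beta^{L-1})/\sqrt n\big)=\widetilde O(r/T).$$
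Apply Lemma 7 with $\delta=1/m$ and the loss $t^2/(1+t^2)$, where $t$ is the prediction minus $f^*(x)$. This loss is at least $\frac12\min\{1,t^2\}$, and $1/n\le\mathcal E$. The theorem follows from (5.7). ∎

### 5.3 Proof of Theorem 2 and Corollary 3

Let $x_0$ be the test input. Define the matrices
$$G=(x_i^\top x_j),\qquad K=(\mathsf K_L(x_i^\top x_j)),\qquad\hat K=\Lambda^{-1}(\phi(x_i)^\top\phi(x_j)),\qquad0\le i,j\le n .$$

For (a), we may assume $d\ge2$ and $n\le d^{\ell+1}$. Let $\Omega$ be the event that all off-diagonal entries of $G$ are at most $d^{-1/4}$ in absolute value. Then $\Pr(\Omega^c)\le Cn^2e^{-c\sqrt d}\le Cd^{-\ell-1}$. For (b), let $\Omega$ be the event in the hypothesis for $x_0,\dots,x_{N-1}$.

In both cases, Gershgorin's theorem gives a constant $p_0$ such that, on $\Omega$,
$$\|G^{\circ p}-I\|_\sigma\le\tfrac12\ \text{ for }p\ge p_0,\qquad\text{and hence}\qquad K\succeq cI .\tag{5.8}$$
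Write $A=K^{-1}$ and $\hat A=\hat K^{-1}$. By Lemma 8, outside a further event of probability $C/m$,
$$\|\hat A-A\|_F\le\|\hat A\|_\sigma\|A\|_\sigma\|\hat K-K\|_F\lesssim n/\sqrt m,\qquad\hat A_{00}\ge1/\hat K_{00}\ge\tfrac12 .\tag{5.9}$$
Block inversion gives $f_\xi(x_0)=-\sum_{i\ge1}\hat A_{0i}\xi_i/\hat A_{00}$. Its second moment over the noise is at most $16\sum_{i\ge1}\hat A_{0i}^2$.

All these events are invariant under permutations of $x_0,\dots,x_n$. Thus row $0$ accounts for a fraction $1/(n+1)$ of the expectation of $\|\hat A-A\|_F^2$ on them. It follows that
$$V\le32U_n+\widetilde O(n/m)+\Pr(\Omega^c),\qquad U_n:=\mathbb E\Big[\mathbb I_\Omega\sum_{i=1}^nA_{0i}^2\Big].$$

*Part (a).* Split the series of $\mathsf K_L$ after degree $\ell$. This gives
$$K=P+\tau I+E,\qquad\operatorname{rank}P\le(d+1)^\ell,\qquad\mathbb E\|E\|_F^2\le Cn^2/d^{\ell+1},\tag{5.10}$$
because $E$ has zero diagonal and $|E_{ij}|\le|x_i^\top x_j|^{\ell+1}$.

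Let $\Pi$ project onto the kernel of $P$. Then $(A-I/\tau)\Pi=-AE\Pi/\tau$. Since $\|A\|_\sigma\le C$ on $\Omega$,
$$\|A-I/\tau\|_F^2\le C(d^\ell+\|E\|_F^2).\tag{5.11}$$
Exchangeability now yields $U_n\le C(d^\ell/n+n/d^{\ell+1})$.

*Part (b).* Let $K_{(n)}$ be the kernel matrix of any $n$ of the $N$ inputs, and put $t_n=n^{-1}\mathbb E[\mathbb I_\Omega\operatorname{tr}K_{(n)}^{-1}]$. By (5.8), $0\le t_n\le C$. Block inversion gives
$$\operatorname{tr}A=\operatorname{tr}K_{(n)}^{-1}+A_{00}+\sum_{i=1}^nA_{0i}^2/A_{00},$$
where $K_{(n)}$ is formed from $x_1,\dots,x_n$. Exchangeability gives $\mathbb E[\mathbb I_\Omega A_{00}]=t_{n+1}$. Therefore
$$\mathbb E\Big[\mathbb I_\Omega\sum_{i=1}^nA_{0i}^2/A_{00}\Big]=n(t_{n+1}-t_n).$$
Since $A_{00}\le C$, we have $U_n/n\le C(t_{n+1}-t_n)$. The sum over $n<N$ telescopes. ∎

For Corollary 3, note that $F(\hat\theta)-F^*\le\mathbb E_x\min\{4,(\Psi_{\hat\theta}-f^*)^2\}$, and that
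$$\min\{4,(t+t')^2\}\le4\min\{1,t^2\}+4\min\{1,t'^2\}.$$
Apply Theorem 1, Theorem 2(a) and Markov's inequality. The last claim is a substitution in (4.1). ∎

### 5.4 Proof of Theorem 4

*Part (a).* By continuity, it suffices to consider a countable dense set of parameters. Let $\theta$ be the first one violating the bound, if there is one. It is a function of $S$ and $W^0$. Put $\Gamma=\|v\|\sqrt{\lambda/n}$. Since $F\le4$, we may assume $\Gamma\le2$.

Draw $N-n$ further examples. Write $\mathcal L_i(t)=(y_i-\operatorname{clip}t)^2$, which is $4$-Lipschitz with values in $[0,4]$. By Hoeffding's inequality for the new examples, with probability at least $1-1/m$,
$$F(\theta)\le\frac1N\sum_{i\le N}\mathcal L_i(\Psi_\theta(x_i))+\frac{4n}N+\widetilde O(N^{-1/2}).\tag{5.12}$$

Now condition on $W^0$ and the unordered collection of $N$ examples. Then $S$ is a uniformly random subset. Let $\mathcal V\subset\mathbb R^N$ be the span of the eigenvectors with eigenvalue above $\lambda$. Except with probability $\delta$, it has dimension at most $J$. For every $v$,
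$$(v^\top\phi(x_i))_{i\le N}=u+e,\qquad u\in\mathcal V,\quad\|u\|\le m^C,\quad\|e\|\le\sqrt\lambda\,\|v\| .$$
The possible vectors $u$ have a $1/m$-net of log-cardinality at most $CJ\log m$.

Fix a net point $u$ and dyadic upper bounds for $\|v\|$ and $\rho(W)$. Contraction and Lemma 9 bound the Rademacher complexity of the losses $\mathcal L_i(u_i+g_\theta(x_i))$. The usual high-probability Rademacher bound remains valid without replacement, because Hoeffding's convex comparison applies to the exponential moment of the supremum [30].

A union bound shows that, with probability at least $1-1/m$, all parameters satisfy
$$\frac1N\sum_{i\le N}\mathcal L_i\big(u_i+g_\theta(x_i)\big)\le\frac1n\sum_{i\le n}\mathcal L_i\big(u_i+g_\theta(x_i)\big)+\widetilde O\Big(\frac{\sqrt J+\beta^{L-1}(1+\|v\|)(1+\rho(W))}{\sqrt n}\Big).$$
Here $u_i+g_\theta(x_i)=\Psi_\theta(x_i)-e_i$. By the triangle inequality, the average on the right is at most $(\sqrt{F_S(\theta)}+\Gamma)^2$. The average on the left differs from the one in (5.12) by at most $4\|e\|/\sqrt N\le8\sqrt{n/N}$. Hence no violation occurs on these events.

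*Part (b).* Take $N=\lceil n\nu^{-1/8}\rceil\le m$. Apply (5.10) and Lemma 8(b) to $N$ inputs. With probability tending to one, their normalized feature Gram matrix is $P+\tau I+E'$, where $\|E'\|_F^2\le n\nu^{1/2}$.

At most $n\nu^{1/4}$ eigenvalues of $E'$ exceed $\nu^{1/8}$. By Weyl's inequality, part (a) applies with
$$\lambda=\Lambda(\tau+\nu^{1/8}),\qquad J=(d+1)^\ell+\lceil n\nu^{1/4}\rceil\ll n .$$
Since $\beta^{L-1}T^2/\sqrt n=T/\beta\ll1$, this proves (4.2).

For exactness, put $M=\Lambda(\Phi\Phi^\top)^{-1}-I/\tau$. Equations (5.9)–(5.11), applied to the training inputs, give $\|M\|_F=o(\sqrt n)$ in probability. Treating diagonal and off-diagonal terms separately gives $\mathbb E_\xi|\xi^\top M\xi|\le C\sqrt n\|M\|_F$. Therefore
$$\frac{\tau\|v_\xi\|^2}{T^2}=\frac{\|\xi\|^2+\tau\,\xi^\top M\xi}{n}=F^*+o(1).$$
Finally, (5.7) with $\delta=\sqrt{\mathcal E}$ gives $R(\hat\theta)=o(T)$, and (5.2) gives $\|v^0\|=o(T)$. So both $\|\hat v\|$ and $D(\hat\theta)$ equal $\|v_\xi\|+o(T)$. ∎

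### 5.5 Proof of Theorem 5

In this subsection the hypotheses of Theorem 5 hold, $G$ and $K$ refer to the training inputs, and all events have probability tending to one. We show that the constant $\tau$ of (4.2) also governs optimization.

**Lemma 10.** $K\succeq(\tau-o(1))I$.

*Proof.* Let $q=\ell+1$, $\omega=n/d^q\ll1$, $\psi_i=x_i^{\otimes q}$ and $\Sigma=\mathbb E\psi_1\psi_1^\top$. Assumption 1 gives $\psi_i^\top\Sigma\psi_i\le C\omega/n$.

Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue above $\sqrt\omega/n$. Then $\|\Pi\psi_i\|^2\le C\sqrt\omega$. If $M$ is the off-diagonal part of the Gram matrix of the vectors $(I-\Pi)\psi_i$, it follows that
$$G^{\circ q}\succeq(1-C\sqrt\omega)I+M .$$

For $i\ne j$ we have $M_{ij}=(x_i^\top x_j)^q-\psi_i^\top\Pi\psi_j$. The first term satisfies $\mathbb E\max_{i\ne j}(x_i^\top x_j)^{2q}\lesssim d^{-q}$. Given $x_i$, the squares of the second terms are independent, at most $C\omega$, and have mean at most $C\omega/n$. Chernoff's inequality therefore gives $\mathbb E\max_i\sum_jM_{ij}^2\lesssim\omega$.

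Averaging over random bipartitions gives $\mathbb E\|M\|_\sigma\le4\max_{\mathcal I}\mathbb E\|M_{\mathcal I,\mathcal I^c}\|_\sigma$. Given the inputs outside $\mathcal I$, the rows of this block are independent and identically distributed. Their second-moment matrix $\Sigma'$ has norm at most $(1+\|M_{\mathcal I^c,\mathcal I^c}\|_\sigma)\sqrt\omega/n$.

By [28, Theorem 5.48], a matrix with at most $n$ such rows $Y_i$ has expected norm at most $(n\|\Sigma'\|_\sigma)^{1/2}+C(\log(2n)\,\mathbb E\max_i\|Y_i\|^2)^{1/2}$. Hence
$$\mathbb E\|M\|_\sigma\le4\omega^{1/4}(1+\mathbb E\|M\|_\sigma)^{1/2}+\widetilde O(\sqrt\omega),$$
which forces $\mathbb E\|M\|_\sigma\to0$.

The Schur product theorem now gives $G^{\circ p}\succeq(1-o(1))I$ uniformly in $p\ge q$. Summing with weights $\alpha_p$ proves the lemma. ∎

Let $\Phi_W$ have rows $\gamma(Wx_i)^\top$. A perturbation bound in spectral norm would confine us to the lazy regime. We instead discard the neurons that move far.

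**Lemma 11.** *For every fixed $C_0$, all $W$ with $\rho(W)\le C_0T$ satisfy $\Phi_W\Phi_W^\top\succeq(\tau-o(1))\beta^2I$.*

*Proof.* Condition on inputs satisfying (5.8), Lemma 10 and the standard sub-Gaussian bound $\|G\|_\sigma\le Cn/d$.

Write the rows of $W$ as $\beta\sqrt{2/m}\,(g_j+u_j)$, where the $g_j$ are the standard Gaussian vectors defining $W^0$. Then $\frac1m\sum_j\|u_j\|^2\le C_0^2\epsilon^2$ for $\epsilon=T/\beta$. By hypothesis $\epsilon(n/d)^{1/3}\to0$. Choose $r$ with $\epsilon/r\to0$ and $r^3n/d\to0$.

Put $H_a(g)=\sqrt2\sum_ia_i\gamma(g^\top x_i)$. Then
$$\mathbb EH_a(g)^2=a^\top Ka,\qquad\|\Phi_W^\top a\|^2=\frac{\beta^2}m\sum_jH_a(g_j+u_j)^2 .$$
We consider all $a$ with $a^\top Ka=1$, so that $\|a\|\le C$.

The Hermite component of $H_a$ of degree $p$ has squared norm $\alpha_pa^\top G^{\circ p}a$. By (5.8), this is at most $C\alpha_p$ for $p\ge p_0$. By hypercontractivity, the part of degree at most $p$ has $L_4$ norm at most $3^{p/2}$. Hence the variables $H_a^2$ are uniformly integrable.

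The functions $H_a$ lie in the unit ball of an $n$-dimensional subspace of $L_2$. Symmetrization and contraction bound the expected uniform sampling error of $\min\{H_a^2,B^2\}$ by $CB\sqrt{n/m}$. If $B\to\infty$ slowly enough, then uniformly in $a$,
$$\frac1m\sum_j\min\{H_a(g_j)^2,B^2\}\ge1-o(1).\tag{5.13}$$

A shift of norm at most $r$ can change only activations with $|g^\top x_i|\le r$. Thus
$$\sup_{\|u\|\le r}|H_a(g+u)-H_a(g)|\le r\|\nabla H_a(g)\|+Cr\sqrt{\tfrac nd}\Big(\sum_{i:\,|g^\top x_i|\le r}a_i^2\Big)^{1/2}.\tag{5.14}$$
By (5.8), $\mathbb E\|\nabla H_a\|^2=\sum_pp\,\alpha_pa^\top G^{\circ p}a\le C$. Each $\|\nabla H_a(g_j)\|^2$ is a nonnegative quadratic form in $a$ of norm at most $2n$. The matrix Chernoff inequality therefore bounds their average by $C$, uniformly in $a$.

Since $r\ge\epsilon\ge n^{-1/2}$, Chernoff's inequality shows that, for every $i$, at most $2rm$ indices $j$ have $|g_j^\top x_i|\le r$. So the mean square of (5.14) over $g=g_j$ is at most $Cr^2+Cr^3n/d=o(1)$.

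At most a fraction $C_0^2\epsilon^2/r^2$ of the neurons have $\|u_j\|>r$. Choose $B$ so that also $B\epsilon/r\to0$. Removing these neurons changes (5.13) by $o(1)$. The triangle inequality on the remaining neurons gives $\frac1m\sum_jH_a(g_j+u_j)^2\ge1-o(1)$. Thus $\Phi_W\Phi_W^\top\succeq(1-o(1))\beta^2K$, and Lemma 10 finishes the proof. ∎

*Proof of Theorem 5.* Take $C_0=2+3/\sqrt\tau$. By Lemma 11, there is $\mu=(\tau-o(1))/T^2$ such that $\Phi_W\Phi_W^\top\succeq n\mu I$ on the ball $D\le C_0T$.

The loss is semialgebraic and locally Lipschitz, so $\frac{d}{dt}F_S(\theta_t)=-\|\dot\theta_t\|^2$ for almost every $t$ [31]. The $v$-component of every subgradient is $\frac2n\Phi_W^\top(\Phi_Wv-y)$. Hence $\|\dot\theta_t\|\ge2\sqrt{\mu F_S(\theta_t)}$ inside the ball, and
$$\frac{d}{dt}\sqrt{F_S(\theta_t)}\le-\sqrt\mu\,\|\dot\theta_t\| .\tag{5.15}$$
The path before any exit from the ball has length at most $2/\sqrt\mu\le3T/\sqrt\tau$, so there is no exit. The path therefore converges, and $F_S(\theta_t)\le4e^{-4\mu t}$.

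By (5.15), the quantity $\sqrt{F_S(\theta_t)}+\sqrt\mu\,\|v_t\|$ is non-increasing. Its square is the right-hand side of (4.2) up to $o(1)$, uniformly on the ball. This proves the theorem. ∎

## 6 Conclusion

We showed that choosing the interpolant closest to initialization yields both feature learning and benign overfitting, at any fixed depth and under weak conditions on the data. The same distance gives a generalization bound that certifies the Bayes risk.

Several questions remain open. First, our analysis needs $m\gg n$ and $\beta^{L+1}\gg\sqrt n$, and we do not claim that the rate in Corollary 3 is optimal. Second, for $L\ge2$ we measure the inner layers in the $(2,1)$-norm rather than the Frobenius norm. Third, we give no efficient algorithm for the closest interpolant. Theorem 5 shows that gradient flow preserves a good fit once it has been found, but does not say for which targets it finds one.
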